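# THE PRICE OF SOUNDNESS: INFORMATION LIMITS FOR FINELY QUANTIZED ATTENTION WITH SPREAD QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How tight can an error certificate for quantized attention be if it may retain any $M$ bits about the key residuals? We answer this question for every reconstructed cache with bounded values and for every output norm, up to factors logarithmic in the head dimension $d$ and an explicit additive remainder. We assume residuals uniform in their rounding cell, score errors at most one, context length polynomial in $d$, and finite-precision queries with spread directions. The optimal bound is a Kolmogorov width of the attention-weighted values. It replaces the usual box of score errors by a Euclidean ball, from which roughly $d$ bits remove one direction. The lower bound follows from a new theorem on arbitrary sets of matrices of large volume. In the maximum norm, up to the remainder, every sound $M$-bit certificate is $\Omega(\sqrt d/\log d)$ times the error attainable with $O(M\log d)$ bits. On explicit $n$-token caches, the first bit improves the optimal certificate by $\Omega(\sqrt n)$, yet closing the remaining gap takes $\Theta(\log d)$ bits per key coordinate. On a companion family, one bit gives a Euclidean certificate within a constant factor of the true error. That bit may take exponential time to compute, and omitting it costs failure probability $2^{-d}$.

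## 1 INTRODUCTION

Suppose a server has rounded the keys of an attention head and can spare some memory to describe what rounding discarded. A query arrives later. From the rounded cache and this description, the server must return an output together with an error bound that is guaranteed to hold. An overly large bound triggers an unnecessary read of the original cache. What should the server have stored?

Current designs choose a summary first and then optimize the bound. They retain quantization scales, residual norms, or selected residual coordinates (Calver, 2026; Wei et al., 2026; Gao et al., 2026). Anonymous (2026) finds the exact output envelope for a box of score errors, given the range, mean, and variance of the values. Even this envelope can be far from the truth: one reported case has bound 2.52 and actual error at most 0.107. Optimality for one summary leaves two questions open. What is the best certificate over *all* summaries of a given size? How much of the gap to the actual error is forced by soundness itself?

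We study both questions through the set of residual matrices that share a summary, using nothing about that set except its volume. The setting has uniform residuals, score errors at most one, polynomial context length, and spread queries (Section 2). Our contributions are:

- **The optimal certificate at every budget.** One sequence of widths determines the best sound bound for every cache and norm, up to $\sqrt{\log d}$ in the bound, $\log d$ in the budget, and an additive remainder (Theorem 1).
- **A geometric obstruction for all summaries.** Any class of residuals of relative volume $2^{-md}$ leaves a large ball of score errors, of codimension at most $m$, unresolved at almost every query (Theorem 2).
- **A runtime certificate with cancellation.** For any fixed cache, dithering gives an explicit bound that uses squared attention probabilities. With probability $1-2^{-d}$, it is valid at once on all FP16 queries that pass a computable check (Proposition 3).
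- **The price of soundness.** In the maximum norm, soundness costs a factor $\Omega(\sqrt d/\log d)$, up to the same budget slack and remainder. In the Euclidean norm, the cost can be constant (Corollaries 4 and 5).

**Related work.** Our starting point is the information-class viewpoint of Anonymous (2026), who lists coupling within the cache as a possible source of tighter bounds. Wei et al. (2026) give a dithered total-variation certificate for nonadaptive queries and ask whether better small witnesses exist. We address the analogous question for output error. Xie & Alanwar (2026) show that deterministic, value-blind eviction cannot estimate its own error, and use squared weights in a variance estimate for randomized eviction. Haverbeck et al. (2026) express the mean-square risk of sparse cache reweighting through spectral tails of a response covariance. Our widths are similar in form, but govern sound bounds from arbitrary bit strings.

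Space lower bounds for attention use specially constructed hard caches (Liberty et al., 2026; Chen et al., 2026). Worst-case alignment between a query and a quantization error is also known to be costly for inner products (Alon & Klartag, 2017; Ordentlich & Polyanskiy, 2026). Our lower bound applies to each reconstructed cache and to almost every query, and it allows errors to cancel across tokens. We know of no earlier characterization of attention certificates over all summaries.

## 2 Problem Setup and Residual Summaries

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $P_F$ for orthogonal projection onto $F$. Fix reconstructed keys $\widehat K\in\mathbb R^{n\times d}$, any output norm $\|\cdot\|$ on $\mathbb R^d$, and known values with $\|V_i\|\le1$. The original keys are

$$K=\widehat K+hE,\qquad E\in[-1,1]^{n\times d},$$

where $h$ is half the quantization step. Let $\mathbb P$ be the uniform law on this cube. We absorb the softmax scale into the query $u$ and put

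$$p=\operatorname{softmax}(\widehat Ku),\quad \delta=hEu,\quad \widehat O=\sum_ip_iV_i,\quad O_E=\frac{\sum_ip_ie^{\delta_i}V_i}{\sum_ip_ie^{\delta_i}}.\tag{1}$$

Each score error satisfies $|\delta_i|\le\Delta_u:=h\sqrt d\,|u|$.

**Standing assumptions.** Fix $q\ge1$ and $\alpha\in(0,1]$.

1. The context satisfies $n\le d^q$, and $d\ge d_0(q,\alpha)$.
2. Queries lie in a set $\mathcal U$ of at most $2^{16d}$ nonzero vectors, as FP16 queries do. They satisfy $\Delta_u\le\Delta\le1$.
3. Tightness is measured under a query law $\nu$ on $\mathcal U$, independent of $E$. This law is *spread*: every Euclidean ball of radius $\alpha$ contains $u/|u|$ with probability at most $e^{-\alpha d}$.

Uniform sign vectors are spread with $\alpha=1/4$, by Hoeffding's inequality. Positive constants $c,C$ may change between occurrences and depend only on $q,\alpha$, unless stated otherwise.

**Arbitrary summaries.** An *$M$-bit certificate* assigns to $E$ one of at most $2^M$ labels, measurably. From the label and $u$, it returns an output $y$ and a bound $B\ge0$. Both stages may use $\widehat K,V,\nu$ and unlimited computation, so all probabilities $p_i$ and all value moments under $p$ are free.

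The certificate is *valid at $E$* if $\|O_E-y\|\le B$ for every $u\in\mathcal U$. It is *sound* if it is valid at every $E$. Averaging over $E$ and $u$, define

$$\operatorname{Cert}(M)=\inf_{\text{sound}}(\mathbb EB^2)^{1/2},\qquad \operatorname{Err}(M)=\inf(\mathbb E\|O_E-y\|^2)^{1/2}.\tag{2}$$

The second infimum is over all $M$-bit schemes, with no bound required.

## 3 The Optimal Certificate at Every Budget

Let $A=A(u)$ be the $n\times d$ matrix with rows $p_i(V_i-\widehat O)$. To first order, the output error is $A^\top\delta$. For a subspace $F\subseteq\mathbb R^n$, define

$$b_F(u)=\max_{x\perp F,\ |x|\le\Delta_u}\|A^\top x\|,\qquad W_m=\min_{\dim F\le m}\big(\mathbb E_\nu\, b_F(u)^2\big)^{1/2}.\tag{3}$$

Thus $b_F$ is the envelope of a Euclidean ball of score errors after the directions in $F$ are removed, and $W_m$ is an average Kolmogorov width. For scalar values, $A$ reduces to a vector $a$. Then $W_m^2$ is the sum of all but the $m$ largest eigenvalues of $\mathbb E_\nu[\Delta_u^2aa^\top]$.

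Softmax curvature, finite precision, and rare events contribute the remainder

$$\rho_u=\Delta_u^2\Big(\max_ip_i+\frac{|p|}{\sqrt d}\Big),\qquad R=(\mathbb E_\nu\rho_u^2)^{1/2}+\Delta(nd)^{-3}.\tag{4}$$

The widths are linear in the quantization step. The term $\rho_u$ is quadratic, and it shrinks further when attention is diffuse.

**Theorem 1 (Envelope over all summaries).** *Under the standing assumptions, for all integers $M,m\ge0$,*

$$\operatorname{Cert}(M)\ge \frac{c\,2^{-CM/((m+1)d)}}{\sqrt{\log d}}\,W_m-CR,\tag{5}$$

$$\operatorname{Cert}(M)\le C(W_m+R)\qquad\text{if }M\ge1+Cmd\log d.\tag{6}$$

*The lower bound also holds for certificates that are valid on only half of the cube.*

In particular, for $M\ge1$,

$$\frac{c\,W_{\lfloor M/d\rfloor}}{\sqrt{\log d}}-CR\ \le\ \operatorname{Cert}(M)\ \le\ C\,W_{\lfloor (M-1)/(Cd\log d)\rfloor}+CR.$$

**What to store.** The upper bound retains $m$ linear combinations of the residual rows, which determine $P_F\delta$ up to rounding. One further bit records whether the remaining errors cancel on every query in $\mathcal U$. This flag is true with probability at least $1-2^{-d}$, although checking it may take exponential time. By (5), no nonlinear summary does substantially better. Appendix C gives the proof.

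**From probabilities to their squares.** For scalar values, compare the variance branch of Anonymous (2026) with $b_{\{0\}}$:

$$\sinh(\Delta_u)\Big(\sum_ip_i(V_i-\widehat O)^2\Big)^{1/2}\qquad\text{and}\qquad\Delta_u\Big(\sum_ip_i^2(V_i-\widehat O)^2\Big)^{1/2}.$$

When attention is uniform on $n'$ tokens, the second is smaller by a factor of at least $\sqrt{n'}$.

## 4 Score Uncertainty That Survives Every Summary

The lower bound rests on a statement that does not involve softmax. For a bounded set $T$, let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ be its Gaussian width, with $w(\varnothing)=0$. The unit sphere in $\mathbb R^d$ has width about $\sqrt d$.

**Theorem 2 (Large classes retain a ball).** *Fix $q\ge1$ and $\varepsilon\in(0,1]$. Let $n\le d^q$ and $d\ge d_0(q,\varepsilon)$. Let $\mathcal C\subseteq[-1,1]^{n\times d}$ be measurable with $\mathbb P(\mathcal C)\ge2^{-M}$, and let $m\ge0$ be an integer. There are a subspace $F\subseteq\mathbb R^n$ with $\dim F\le m$ and a set $\mathcal B$ of unit vectors with $w(\mathcal B)\le\varepsilon\sqrt d$ such that*

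$$\sup_{E,E'\in\mathcal C}a^\top(E-E')u\ \ge\ r\operatorname{dist}(a,F),\qquad r=c\,2^{-CM/((m+1)d)}\sqrt{\frac d{\log d}},\tag{7}$$

*for every unit $u\notin\mathcal B$ and every $a\in\mathbb R^n$. Here $c,C$ depend only on $q,\varepsilon$.*

Equivalently, the closed convex hull of $\{(E-E')u:E,E'\in\mathcal C\}$ contains the ball of radius $r$ in $F^\perp$. The same $F$ serves all queries outside $\mathcal B$. For small $\varepsilon$, a spread law gives $\mathcal B$ exponentially small mass.

When $M\le md$, both parameters are sharp up to logarithms. For $m\le n/2$, some coordinate vector has distance at least $1/\sqrt2$ from $F$, so even the full cube permits no radius above $\sqrt{8d}$. Storing $m$ rows accurately removes $m$ directions with $O(md\log d)$ bits.

**Why dependence on the query matters.** For one key, Urysohn's inequality already converts volume into mean width. With many keys, the relevant combination $a$ is itself a function of $u$. We therefore cannot fix $a$ and average over queries.

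The proof handles all $a$ together. A volume argument shows that the convex hull of $\mathcal C$ has few directions of small variance. We then reweight at most $m$ token directions so that these thin directions are spread over the token space. A matrix Gaussian inequality shows that, for most $u$, no rank-one matrix $bu^\top$ lies close to their reweighted span. Finally, a mean-norm estimate from convex geometry turns variance into width. Appendix B gives the details.

## 5 From the Envelope to a Runtime Certificate

Dithering makes the residual uniform for any fixed original cache (Schuchman, 1964). Draw independent $U_{ij}$ uniform on $[-\frac12,\frac12]$ and set

$$\widehat K_{ij}=2h\big(\operatorname{round}(K_{ij}/(2h)+U_{ij})-U_{ij}\big),$$

without clipping. The decoder shares the dither, as in Wei et al. (2026). The next result does not need the standing assumptions.

**Proposition 3 (One event for all queries).** *Fix $K,V,h$ and at most $2^{16d}$ possible queries before drawing the dither. Put $\theta_u=5\Delta_ue^{2\Delta_u}$. With probability at least $1-2^{-d}$, every such query with $\theta_u|p|<1$ satisfies, in every coordinate $j$,*

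$$|(O_E-\widehat O)_j|\le\frac{\theta_u}{1-\theta_u|p|}\Big(\sum_ip_i^2(V_{ij}-\widehat O_j)^2\Big)^{1/2}.\tag{8}$$

The bound takes $O(nd)$ operations and stores no residual witness. Since one event covers all queries, the query actually asked may depend on the dither. Appendix D.1 gives the proof.

## 6 The Price of Soundness

We now compare the optimal certificate with the error that can actually be attained. The comparison depends on the output norm.

**Corollary 4 (Maximum and Euclidean norms).** *Under the standing assumptions:*

*(a) In the maximum norm, for every $M\ge0$,*

$$\operatorname{Cert}(M)\ge\frac{c\sqrt d}{\log d}\operatorname{Err}\big(\lceil CM\log d\rceil\big)-CR.\tag{9}$$

*(b) In the Euclidean norm, a sound one-bit certificate returns $y=\widehat O$ and, with probability at least $1-2^{-d}$, satisfies*

$$B\le C\sqrt{\frac d{\operatorname{sr}(A)}}\,\big(\mathbb E_E|O_E-\widehat O|^2\big)^{1/2}+C\rho_u\tag{10}$$

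*at every query with $A\ne0$. Here $\operatorname{sr}(A)=|A|^2/\|A\|_{\rm op}^2$ is the stable rank.*

A sound bound must allow roughly $\sqrt d$ standard deviations in the worst output direction. When $\operatorname{sr}(A)$ is proportional to $d$, the Euclidean error already has that size.

**An explicit family.** Fix an integer $q\ge2$ and $\Delta\in(0,1]$. For each $q$-element set $J\subseteq[d]$, take two tokens with reconstructed key $\mathbf 1_J$ and values $\pm v_J$. Thus $n=2\binom dq$. Queries are uniform on $\{\pm1\}^d$, and $h=\Delta/d$. Let $\mathbf e_j$ denote the coordinate vectors.

**Corollary 5 (The first bit and the remaining gap).** *For this family and large $d$, the root-mean-square error of $\widehat O$ is $\Theta(\Delta/\sqrt{nd})$ in both cases below.*

*(a) If every $v_J=\mathbf e_1$, then in the maximum norm*

$$\operatorname{Cert}(0)=\tanh\Delta,\qquad\operatorname{Cert}(1)\le\frac{C\Delta}{\sqrt n},\qquad\operatorname{Cert}\big(1+nd\lceil\tfrac12\log_2d\rceil\big)\le\frac{C\Delta}{\sqrt{nd}},$$

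$$\operatorname{Cert}(M)\ge\frac{c\,2^{-CM/(nd)}\Delta}{\sqrt{n\log d}}-\frac{C\Delta}{\sqrt{nd}}\qquad\text{for all }M.\tag{11}$$

*(b) If the $v_J$ are distributed as evenly as possible among $\mathbf e_1,\dots,\mathbf e_d$, then in the Euclidean norm $\operatorname{Cert}(1)\le C\Delta/\sqrt{nd}$.*

In (a), every envelope valid for the whole box of score errors is at least $\tanh\Delta$, which overestimates the error by a factor of order $\sqrt{nd}$. One bit removes the factor $\sqrt n$. Any constant number of further bits per key coordinate improves on $\Delta/\sqrt n$ by at most $O(\sqrt{\log d})$. Reaching the order of the error that the cache already had requires $\Theta(\log d)$ bits per key coordinate. Appendix D proves both corollaries.

## 7 Discussion and Conclusion

In our model, certificate slack has two sources. The box of score errors ignores cancellation across tokens, and one bit or a dither recovers that cancellation. The second source is that an unseen residual might align with the query. Theorem 2 shows that a summary must spend about $d$ bits per token direction to exclude this possibility. How much the alignment matters depends on the output norm, so the choice of norm can matter more than the choice of witness.

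**Scope and limitations.** The results are asymptotic in $d$, and we make no numerical claim for $d=64$ or $128$. The characterization leaves a factor $\sqrt{\log d}$ in the bound and $\log d$ in the budget. It is uninformative below $R$. The lower bound concerns summaries added to a given scalar quantization and requires spread queries. Queries concentrated in a few directions, which Gao et al. (2026) exploit, may allow better bounds. So may guarantees that tolerate failure on each query separately. Proposition 3 does not cover keys or values that depend on the dither. Arithmetic and value-reconstruction errors must be added separately, for example as in Anonymous (2026).

## A Results used from the literature

Constants in this appendix are absolute. Facts (F3)–(F5) appear in Vershynin (2018, Chapters 2, 7, and 8).

**(F1) Cube marginals.** Every section of the unit cube by an affine subspace of codimension $k$ has volume at most $2^{k/2}$ (Ball, 1989, with Brunn's theorem for noncentral sections). Hence a $k$-dimensional orthogonal projection of the uniform law on $[-1,1]^D$ has density at most $2^{-k/2}$.

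**(F2) Mean norm.** Suppose the uniform law on a convex body $\mathcal K\subset\mathbb R^D$, $D\ge2$, has mean zero and identity covariance. Then its polar satisfies $w(\mathcal K^\circ)\le C\sqrt{\log D}$. This is the estimate of Bizeul & Klartag (2026), in the sharp form stated by Bizeul (2026, Theorem 1.4).

**(F3) Gaussian comparison and covering.** If linear maps satisfy $|Tx|\le|Sx|$ for all $x$, then $w(T\mathcal X)\le w(S\mathcal X)$ for bounded $\mathcal X$ (Sudakov–Fernique). A bounded set $\mathcal X$ is covered by at most $\exp(Cw(\mathcal X)^2/t^2)$ balls of radius $t$ (Sudakov).

**(F4) Talagrand's comparison.** Let $\mathcal Y$ be bounded and symmetric, with $0\in\mathcal Y$. If $X_0=0$ and the subgaussian norms satisfy $\|X_Y-X_{Y'}\|_{\psi_2}\le L|Y-Y'|$, then $\mathbb E\sup_{Y\in\mathcal Y}|X_Y|\le CLw(\mathcal Y)$.

**(F5) Hoeffding and Bernstein.** Let $X$ have independent centered coordinates, and fix $x$ and $t>0$. If $\|X_i\|_{\psi_2}\le L$, then $|\langle x,X\rangle|\le CL\sqrt t\,|x|$ with probability at least $1-2e^{-t}$. If instead $\|X_i\|_{\psi_1}\le L$, the same holds with the bound $CL(\sqrt t\,|x|+t\max_i|x_i|)$.

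## B Proof of the geometric theorem

Define $\iota_j:\mathbb R^n\to\mathbb R^{n\times d}$ by $\iota_jb=b\mathbf e_j^\top$. Its adjoint is $\iota_j^\top Y=Y\mathbf e_j$, and $\sum_j\iota_j\iota_j^\top=I$. Throughout, $z$ is a standard Gaussian vector in $\mathbb R^d$.

### B.1 Reweighting a few token directions

The first lemma is an operator version of the row reweighting of Cohen et al. (2015).

**Lemma 6.** *Let $\gamma,\lambda>0$. Let $\Gamma$ be a positive definite operator on $\mathbb R^{n\times d}$ with exactly $k$ eigenvalues below $\gamma$. There are an $n\times n$ matrix $0\prec Q\preceq I$ with $\operatorname{rank}(I-Q)\le k/\lambda$ and an operator $0\preceq\Pi\preceq I$ on $\mathbb R^{n\times d}$ such that*

$$\sum_j\iota_j^\top\Pi\iota_j\preceq\lambda I,\qquad|(I-\Pi)(Q\Theta)|^2\le\frac2\gamma\langle\Theta,\Gamma\Theta\rangle\quad\text{for all }\Theta.\tag{12}$$

*Proof.* If $k=0$, take $Q=I$ and $\Pi=0$. Otherwise let $Y_1,\dots,Y_k$ be orthonormal eigenvectors for the eigenvalues below $\gamma$, and let $L$ be their span. Put $\eta=\lambda_{\min}(\Gamma)/\gamma>0$. Averaging $\Gamma\succeq\gamma P_{L^\perp}$ and $\Gamma\succeq\gamma\eta I$ gives

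$$\Gamma\succeq\tfrac\gamma2(P_{L^\perp}+\eta I).\tag{13}$$

Over $n\times n$ matrices $0\prec Z\preceq I$, maximize

$$\lambda\log\det Z-\log\det G(Z),\qquad G(Z)=\eta I_k+\big(\langle Y_s,ZY_t\rangle\big)_{s,t}.$$

Since $G(Z)\succeq\eta I$, the objective tends to $-\infty$ as $Z$ approaches a singular matrix. A maximizer $Z$ therefore exists. Write $G=G(Z)$, $Q=Z^{1/2}$, and $F=\operatorname{range}(I-Z)=\operatorname{range}(I-Q)$. The gradient at $Z$ is

$$\Lambda=\lambda Z^{-1}-\sum_{s,t}(G^{-1})_{st}Y_sY_t^\top.$$

Every direction $-xx^\top$ is feasible, so $\Lambda\succeq0$. The direction $I-Z$ is feasible, so $\operatorname{tr}[\Lambda(I-Z)]\le0$. Both factors are positive semidefinite, hence $\Lambda(I-Z)=0$. Thus $\Lambda$ vanishes on $F$. As $Q$ is the identity on $F^\perp$, we have $Q\Lambda Q=\Lambda$.

Define $Ux=\sum_sx_sQY_s$ for $x\in\mathbb R^k$, so that $G=U^\top U+\eta I$. Set $\Pi=UG^{-1}U^\top$. Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\le k$, and

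$$\sum_j\iota_j^\top\Pi\iota_j=\sum_{s,t}(G^{-1})_{st}QY_sY_t^\top Q=\lambda I-Q\Lambda Q=\lambda I-\Lambda.$$

This proves the first inequality in (12). The displayed matrix is positive semidefinite, has trace $\operatorname{tr}\Pi\le k$, and equals $\lambda I$ on $F$. Hence $\lambda\dim F\le k$.

Finally, $(I-\Pi)^2\preceq I-\Pi$, and completing the square gives

$$|(I-\Pi)(Q\Theta)|^2\le\langle Q\Theta,(I-\Pi)(Q\Theta)\rangle=\min_x\big(|Q\Theta-Ux|^2+\eta|x|^2\big).$$

The choice $x_s=\langle Y_s,\Theta\rangle$ bounds this by $|P_{L^\perp}\Theta|^2+\eta|\Theta|^2$, because $Q$ is a contraction. Now apply (13). □

### B.2 An unbalanced Gaussian series

The usual matrix Gaussian inequality would lose a factor $\log d$ in the codimension. We avoid that loss with a pairing estimate of the kind used by Haagerup & Thorbjørnsen (1999).

**Lemma 7.** *Let $T_1,\dots,T_d$ be real matrices of a common size with $n$ columns. Suppose $\sum_jT_jT_j^\top\preceq I$ and $\sum_jT_j^\top T_j\preceq\lambda I$, where $\lambda\ge4$. Then, for an absolute constant $C$,*

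$$\mathbb E\Big\|\sum_jz_jT_j\Big\|_{\rm op}\le C\sqrt{\frac{\lambda\log(n\lambda)}{\log\lambda}}.$$

*Proof.* Let $X=\sum_j\zeta_jT_j$ with independent standard complex Gaussians $\zeta_j$. Taking real parts bounds the left side by $\sqrt2\,\mathbb E\|X\|_{\rm op}$. Wick's formula gives

$$\mathbb E(X^*X)^s=\sum_{\tau\in S_s}\ \sum_{j_1,\dots,j_s}T_{j_1}^\top T_{j_{\tau(1)}}\cdots T_{j_s}^\top T_{j_{\tau(s)}}.$$

Fix $\tau$ and read the product from right to left. Each index appears first in a factor $H_j$, equal to $T_j$ or $T_j^\top$, and later in $H_j^\top$. Represent the first appearance by the map $x\mapsto\sum_jH_jx\otimes\mathbf e_j$ and the second by its adjoint. Tensor each map with the identity on all other indices that are open at that point. The inner sum is the composition of these $2s$ maps.

The two maps for an index have norm product $\|\sum_jH_j^\top H_j\|_{\rm op}$. The index $j_{\tau(i)}$ occurs untransposed at position $2i$ and transposed at position $2\tau(i)-1$. Its norm product is therefore at most $\lambda$ when $\tau(i)\le i$, and at most one otherwise. So the inner sum has norm at most $\lambda^{s-t}$, where $t=\#\{i:\tau(i)>i\}$ counts excedances.

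Excedances and descents have the same distribution on $S_s$. A permutation with $t$ descents is determined by assigning each value to one of its $t+1$ increasing runs, so there are at most $(t+1)^s$ of them. The inequality $y^s\le s^se^y$, at $y=\frac12(t+1)\log\lambda$, now gives

$$\mathbb E\|X\|_{\rm op}^{2s}\le\mathbb E\operatorname{tr}(X^*X)^s\le n\lambda^s\sum_{t\ge0}(t+1)^s\lambda^{-t}\le n\Big(\frac{2s\lambda}{\log\lambda}\Big)^s\sum_{t\ge0}\lambda^{(1-t)/2}.$$

The last sum is at most $2\sqrt\lambda\le\lambda$. Choose $s=\lceil\log(n\lambda)\rceil$ and take $2s$-th roots. □

### B.3 Proof of Theorem 2

Let $\lambda=c_1d$, where $c_1=c_1(q,\varepsilon)\le1$ is chosen in Step 3. Take $d$ large enough that $\lambda\ge\max\{4,\sqrt d\}$. Put

$$k_0=\lambda(m+1),\qquad\gamma=(2\pi e)^{-1}4^{-(M+2)/k_0}.$$

**Step 1: few directions have small variance.** The closed convex hull $\mathcal H$ of $\mathcal C$ is a convex body inside the cube, with $\mathbb P(\mathcal H)\ge2^{-M}$. Let $\mu$ and $\Gamma\succ0$ be the mean and covariance of its uniform law. Let $L$ be the span of the eigenvectors of $\Gamma$ with eigenvalue below $\gamma$, and let $k=\dim L$.

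Suppose $k\ge1$. By Markov's inequality, at least half of $\mathcal H$ satisfies $|P_L(E-\mu)|^2\le2\gamma k$. A $k$-dimensional ball of radius $\sqrt{2\gamma k}$ has volume at most $(4\pi e\gamma)^{k/2}$. Fact (F1) gives

$$2^{-M-1}\le(2\pi e\gamma)^{k/2}=2^{-(M+2)k/k_0}.$$

Thus $k<k_0$, which also holds when $k=0$.

Apply Lemma 6 and let $F=\operatorname{range}(I-Q)$. Then $\dim F\le k/\lambda<m+1$. Since $Q$ preserves $F$ and is the identity on $F^\perp$,

$$|Qa|\ge\operatorname{dist}(a,F)\qquad\text{for all }a.\tag{14}$$

**Step 2: the narrow functionals form a small set.** Put $\omega(\Theta)=\sup_{E,E'\in\mathcal C}\langle\Theta,E-E'\rangle$. This supremum is unchanged when $\mathcal C$ is replaced by $\mathcal H$. The body $\mathcal K=\Gamma^{-1/2}(\mathcal H-\mu)$ satisfies the hypothesis of (F2). Because $\mu\in\mathcal H$, the condition $\omega(\Theta)\le r$ implies $\Gamma^{1/2}\Theta\in r\mathcal K^\circ$.

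For $r>0$, consider the bounded symmetric set

$$\mathcal Y=\{(I-\Pi)(Q\Theta):\omega(\Theta)\le r\}.$$

By (12), (F3), and (F2), $w(\mathcal Y)\le Cr\sqrt{\log(nd)/\gamma}$. The increments of the process $Y\mapsto|Yz|$ are bounded by $|(Y-Y')z|$, whose subgaussian norm is at most $C|Y-Y'|$. Fact (F4) yields

$$\mathbb E\sup_{Y\in\mathcal Y}|Yz|\le Cr\sqrt{\log(nd)/\gamma}.\tag{15}$$

**Step 3: the thin directions capture little of any $bz^\top$.** Put $T_j=\Pi\iota_j$. Then $\sum_jT_jT_j^\top=\Pi^2\preceq I$. Also $\sum_jT_j^\top T_j\preceq\lambda I$, by $\Pi^2\preceq\Pi$ and (12). Since $\log(n\lambda)/\log\lambda\le2(q+1)$, Lemma 7 gives

$$\mathbb E\sup_{|b|=1}|\Pi(bz^\top)|\le C\sqrt{(q+1)c_1d},\tag{16}$$

with an absolute constant $C$. Choose $c_1$ so that this is at most $\varepsilon\sqrt d/2$.

**Step 4: exceptional queries.** Let $\mathcal B$ consist of the unit vectors $u$ for which some $a$ satisfies $\omega(au^\top)<r|Qa|$. Outside $\mathcal B$, inequality (7) follows from (14).

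For $u\in\mathcal B$, scale such an $a$ so that $b=Qa$ is a unit vector. Then $Y=(I-\Pi)(bu^\top)$ belongs to $\mathcal Y$. For every $z$,

$$\langle u,z\rangle=\langle bu^\top,bz^\top\rangle=\langle bu^\top,\Pi(bz^\top)\rangle+b^\top Yz\le|\Pi(bz^\top)|+|Yz|.$$

Take the supremum over $u\in\mathcal B$ and use (15) and (16):

$$w(\mathcal B)\le\tfrac12\varepsilon\sqrt d+Cr\sqrt{\log(nd)/\gamma}.$$

This is at most $\varepsilon\sqrt d$ whenever $r\le c\varepsilon\sqrt{\gamma d/\log(nd)}$. Finally, $\sqrt\gamma\ge c\,2^{-M/(c_1(m+1)d)}$ and $\log(nd)\le(q+1)\log d$. The radius in (7) is therefore admissible. □

## C Proof of the optimal envelope

Let $\mathcal D$ be the unit ball of the norm dual to $\|\cdot\|$. For $\varphi\in\mathcal D$, we have $|(A\varphi)_i|\le2p_i$. Consequently

$$b_F(u)=\Delta_u\sup_{\varphi\in\mathcal D}\operatorname{dist}(A\varphi,F),\qquad\|A^\top x\|\le2|p||x|.\tag{17}$$

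### C.1 Uniform control of the softmax remainder

Fix $u$ and write $\sigma=h|u|=\Delta_u/\sqrt d$. The $\delta_i$ are independent, identically distributed, and centered, with $\mathbb Ee^{t\delta_i}\le e^{t^2\sigma^2/6}$. Put

$$\xi_i=e^{\delta_i}-1-\delta_i,\qquad\bar\xi=\xi-\mathbb E\xi,\qquad N=\sum_ip_ie^{\delta_i}.$$

Since $|\delta_i|\le1$, we have $0\le\xi_i\le\delta_i^2$ and $N\ge e^{-1}$. In particular, $\|\bar\xi_i\|_{\psi_1}\le C\sigma^2$. The identity $A^\top\mathbf 1=0$ gives $O_E-\widehat O=A^\top(\delta+\bar\xi)/N$, and hence

$$O_E-\widehat O-A^\top\delta=\frac{A^\top\bar\xi-(N-1)A^\top\delta}{N}.\tag{18}$$

**Lemma 8.** *Fix a subspace $F$. With probability at least $1-2^{-d}$, every $u\in\mathcal U$ satisfies*

$$\|A^\top P_{F^\perp}\delta\|\le Cb_F(u),\qquad\|O_E-\widehat O-A^\top\delta\|\le C\rho_u.\tag{19}$$

*Proof.* Choose a $1/2$-net $\mathcal N\subset\mathcal D$ in the dual norm, with at most $5^d$ points. Then $\|v\|\le2\max_{\varphi\in\mathcal N}|\langle\varphi,v\rangle|$ for all $v$. By (F5), for fixed $u$ and $x$, the inequalities

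$$|\langle x,\delta\rangle|\le C\Delta_u|x|,\qquad|\langle x,\bar\xi\rangle|\le C\Delta_u^2\Big(\frac{|x|}{\sqrt d}+\max_i|x_i|\Big)$$

both hold with probability at least $1-2^{-21d}$. Apply them with $x=p$, $A\varphi$, and $P_{F^\perp}A\varphi$, for all $u\in\mathcal U$ and $\varphi\in\mathcal N$. There are at most $2^{16d}\cdot3\cdot5^d\le2^{20d}$ cases, so all hold with probability at least $1-2^{-d}$.

On this event, (17) gives the first claim. We also obtain

$$\|A^\top\delta\|\le C\Delta_u|p|,\qquad\|A^\top\bar\xi\|\le C\rho_u,$$

$$|N-1|\le|\langle p,\delta\rangle|+|\langle p,\bar\xi\rangle|+\sigma^2\le C\Delta_u(|p|+1/d).$$

Substitute these in (18) and use $|p|^2\le\max_ip_i$. □

### C.2 Upper bound in Theorem 1

Let $F$ attain $W_m$, and let the columns of $\Phi$ be an orthonormal basis of $F$. The matrix $\Phi^\top E$ has at most $md$ entries, all in $[-\sqrt n,\sqrt n]$. Store an approximation $\Psi$ with entrywise error at most $(nd)^{-5}$. This takes at most $Cmd\log d$ bits. For $y=\widehat O+hA^\top\Phi\Psi u$, inequality (17) gives

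$$\|y-\widehat O-A^\top P_F\delta\|\le2\Delta(nd)^{-4}.\tag{20}$$

Store one more bit indicating whether (19) holds for all queries.

If it does, return $y$ and $B=C(b_F(u)+\rho_u)+2\Delta(nd)^{-4}$. The last term is omitted when $m=0$.

Otherwise return $\widehat O$ and $B=7\Delta$. This is valid because the attention weights change by at most $e^{2\Delta}-1\le7\Delta$ in $\ell_1$.

The certificate is therefore sound. The second case adds at most $7\Delta2^{-d/2}\le\Delta(nd)^{-3}$ to its root mean square, for large $d$. This proves (6). □

### C.3 Lower bound in Theorem 1

Choose $\varepsilon=\varepsilon(\alpha)$ so that, by (F3), every set of width at most $\varepsilon\sqrt d$ is covered by at most $e^{\alpha d/2}$ balls of radius $\alpha$. Such a set contains $u/|u|$ with probability at most $e^{-\alpha d/2}$.

Consider a certificate valid on at least half of the cube. Let $\Omega$ be the set of $E$ at which it is valid and the second inequality of (19) holds for all queries. Then $\mathbb P(\Omega)\ge1/4$. Partition $\Omega$ by label. Classes of probability below $2^{-M-3}$ have total probability at most $1/8$. The remaining classes therefore have total probability at least $1/8$.

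Fix one remaining class $\mathcal C$, with common output $y(u)$ and bound $B(u)$. For $E,E'\in\mathcal C$ and $\varphi\in\mathcal D$, validity and (19) give

$$2B(u)\ge\langle\varphi,O_E-O_{E'}\rangle\ge h(A\varphi)^\top(E-E')u-2C\rho_u.$$

Apply Theorem 2 with $M+3$ in place of $M$, obtaining $F$, $\mathcal B$, and $r$. We may assume $r\le\sqrt d$. If $u/|u|\notin\mathcal B$, take the supremum over $E,E'$ and then over $\varphi$. By (7) and (17),

$$B(u)+C\rho_u\ge\frac r{2\sqrt d}\,b_F(u).$$

On the exceptional queries, $b_F(u)\le2\Delta$. The triangle inequality in $L^2(\nu)$ now gives

$$(\mathbb E_\nu B^2)^{1/2}\ge\frac r{2\sqrt d}\big(W_m-2\Delta e^{-\alpha d/4}\big)-C(\mathbb E_\nu\rho_u^2)^{1/2}\ge\frac r{2\sqrt d}W_m-CR.$$

This holds on classes of total probability at least $1/8$, so averaging loses at most a factor $\sqrt8$. Replacing $M+3$ by $M$ changes $r$ by a bounded factor. This proves (5). □

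## D Runtime certificate and separations

### D.1 Proof of Proposition 3

Under dithering, $E=(K-\widehat K)/h$ is uniform on the cube. For a fixed query, the true weights $\pi=\operatorname{softmax}(Ku)$ and the true output $O=O_E$ are deterministic.

Put $X_i=e^{-\delta_i}-\mathbb Ee^{-\delta_i}$. The map $t\mapsto e^{-t}$ is $e^{\Delta_u}$-Lipschitz on $[-\Delta_u,\Delta_u]$. With an independent copy $\delta_i'$, Jensen's inequality and symmetry give

$$\mathbb Ee^{tX_i}\le\mathbb E\cosh\big(te^{\Delta_u}(\delta_i-\delta_i')\big)\le\exp\Big(\frac{t^2e^{2\Delta_u}\Delta_u^2}{3d}\Big).$$

Let $x_i=\pi_i(V_{ij}-O_j)$. Chernoff's bound shows that $|\langle x,X\rangle|\le5\Delta_ue^{\Delta_u}|x|$, except with probability $2e^{-75d/4}$. The total over at most $d\,2^{16d}$ pairs $(u,j)$ is below $2^{-d}$.

Put $N'=\sum_i\pi_ie^{-\delta_i}$. Since $\sum_ix_i=0$, we have $\widehat O_j-O_j=\langle x,X\rangle/N'$. Moreover, $\pi_i/N'=p_ie^{\delta_i}\le e^{\Delta_u}p_i$. On the good event,

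$$|\widehat O_j-O_j|\le\theta_u\Big(\sum_ip_i^2(V_{ij}-O_j)^2\Big)^{1/2}\le\theta_u\Big(\sum_ip_i^2(V_{ij}-\widehat O_j)^2\Big)^{1/2}+\theta_u|p|\,|\widehat O_j-O_j|.$$

Rearranging proves (8). □

### D.2 Proof of Corollary 4

Fix $u$ and take moments over $E$. Since $|N-1|\le2\sum_ip_i|\delta_i|$, the $L^4$ norm of $N-1$ is at most $C\sigma$.

(a) Use the output $y$ of Appendix C.2 without the flag. Each coordinate of $A^\top P_{F^\perp}\delta$ has subgaussian norm at most $Cb_F(u)/\sqrt d$. The maximum norm of this vector thus has $L^2$ norm at most $Cb_F(u)\sqrt{(\log d)/d}$.

Similarly, (F5) bounds $\|A^\top\bar\xi\|_\infty$ in $L^2$ by $C\sigma^2|p|\log d$. It bounds $\|A^\top\delta\|_\infty$ in $L^4$ by $C\sigma|p|\sqrt{\log d}$. By Hölder's inequality, the remainder (18) has $L^2$ norm at most $C\sigma^2|p|\log d\le C\rho_u(\log d)/\sqrt d$. Together with (20), this gives

$$\operatorname{Err}\big(\lceil Cmd\log d\rceil\big)\le C\sqrt{\frac{\log d}d}\,W_m+\frac{C\log d}{\sqrt d}\,R.$$

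Take $m=\lfloor M/d\rfloor$, solve for $W_m$, and substitute in (5). This proves (9).

(b) Independence gives $\mathbb E|A^\top\delta|^2=\sigma^2|A|^2/3$ and $\mathbb E|A^\top\bar\xi|^2\le C\sigma^4|A|^2$. The $L^4$ norm of $|A^\top\delta|$ is at most $C\sigma|A|$. Hence (18) has $L^2$ norm at most $C\sigma^2|A|$. Since $\sigma\le d^{-1/2}$, for large $d$,

$$c\,\frac{\Delta_u|A|}{\sqrt d}\le\big(\mathbb E_E|O_E-\widehat O|^2\big)^{1/2}\le C\,\frac{\Delta_u|A|}{\sqrt d}.\tag{21}$$

With $m=0$, the certificate of Appendix C.2 always returns $\widehat O$. On its good event, $B=C(\Delta_u\|A\|_{\rm op}+\rho_u)$. Comparison with (21) proves (10). □

### D.3 Proof of Corollary 5

For large $d$ we have $2d\le n\le d^q$, and the standing assumptions hold with $\Delta_u=\Delta$. All reconstructed scores lie in $[-q,q]$, so $c/n\le p_i\le C/n$. Paired values give $\widehat O=0$ and $|A|=|p|$. Therefore $R\le C\Delta/\sqrt{nd}$, and (21) gives the stated error of $\widehat O$. In case (a), only one output coordinate is nonzero, so the two norms agree.

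(a) For each query, $\delta$ ranges over all of $[-\Delta,\Delta]^n$. The values $\pm\mathbf e_1$ each carry mass $1/2$, so the first output coordinate ranges over $[-\tanh\Delta,\tanh\Delta]$. This proves $\operatorname{Cert}(0)=\tanh\Delta$. Since $W_0\le C\Delta/\sqrt n$, inequality (6) gives the one-bit bound.

Next, spend $\beta=\lceil\frac12\log_2d\rceil$ bits per coordinate to identify a subcube. Conditional on it, the residual is uniform with half-step $h2^{-\beta}$. Recentering changes each score by at most one, so the new weights are still of order $1/n$. Applying (17) and (6) with $m=0$ in each subcube gives the bound $C\Delta2^{-\beta}/\sqrt n\le C\Delta/\sqrt{nd}$.

For (11), let $a=A\mathbf e_1$. Given coefficients $t_J$, let $x$ have entries $\pm t_J/\sqrt2$ on the pair indexed by $J$, with signs matching the values. Then $|x|=|t|$. The softmax denominator is at most $ne^q$, so

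$$|\langle x,a\rangle|\ge\frac{\sqrt2}{ne^q}\Big|\sum_Jt_J\prod_{j\in J}(\cosh1+u_j\sinh1)\Big|.$$

The coefficient of $\prod_{j\in J}u_j$ in this sum is $t_J(\sinh1)^q$. Parseval's identity on the sign cube gives $\mathbb E_\nu\langle x,a\rangle^2\ge c|x|^2/n^2$.

These vectors $x$ form a subspace of dimension $n/2$, so $\mathbb E_\nu aa^\top$ has at least $n/2$ eigenvalues of size at least $c/n^2$. With $m=\lfloor n/4\rfloor$, we obtain $W_m\ge c\Delta/\sqrt n$. Inequality (5) now gives (11).

(b) The matrix $A^\top A=\sum_ip_i^2V_iV_i^\top$ is diagonal, with entries of order $1/(nd)$. Hence $W_0\le C\Delta/\sqrt{nd}$, and (6) completes the proof. □
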